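# Localization by Operator Scaling: Linear Precoding over Random and Tree-Like CoMP Clusters Asymptotically Attains Only Half of the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the downlink of a fully connected network with $K$ base stations (BSs) and $K$ users, all with the same number of antennas. The data of each user are shared with a fixed cluster of at most $B$ BSs. For $B\ge 3$, it is an open problem whether such clusters can retain more than half of the degrees of freedom (DoF) of full cooperation as $K\to\infty$. We give a negative answer for linear precoding with interference treated as noise, whenever the clustering has few short cycles. The result holds for almost every channel and for symbol extensions of any length. For randomly chosen clusters, the retained fraction is at most $\frac12+O\big(\sqrt{B\log(2B)/\log K}\big)$ with high probability, whereas the existing outer bound allows it to approach one for large fixed $B$. For large Rayleigh fading networks we also obtain a corresponding bound on the sum rate at every SNR. The main tool is a localization inequality for the projector onto the range of a block matrix indexed by a graph of large girth. It requires no bound on the entries, the condition number or the block sizes. The problem remains open for general clusterings with many short cycles, and for nonlinear codes.

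## I. Introduction

Coordinated multi-point transmission (CoMP) removes interference by letting several BSs transmit the same data [2]. Sharing all data with all BSs overloads the backhaul, so each user is usually served by a small cluster. Hong, Li and Liu [1], building on [3], design the clusters together with the linear precoders by maximizing a sum utility with a group-sparse penalty. In their experiments, small overlapping clusters preserve much of the rate of full per-cell cooperation. Their guarantee concerns stationary points. It does not say how much the best linear precoder can gain from small clusters when the network grows.

At high SNR this is a question about DoF. In a fully connected network, full cooperation gives one DoF per antenna. Without cooperation, interference alignment over long symbol extensions approaches one half [4]. Annapureddy, El Gamal and Veeravalli [5] gave an outer bound for arbitrary clusters in single-antenna networks. Using it, El Gamal, Annapureddy and Veeravalli [6] showed that the limit as $K\to\infty$ is still $1/2$ if $B=2$, or if the cooperation is local. For general clusters they obtained the upper bounds $(B-1)/B$ for $B\ge2$, and $5/8$ for $B=3$. They left open whether the limit exceeds $1/2$ for $B\ge3$, and pointed out that it would if their outer bound were tight.

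The natural candidates for a gain are clusterings with good expansion, such as random ones. For these, the bound of [5] permits almost full DoF when $B$ is a large constant (see Remark 3). The counting arguments of [7], [8] do not settle the matter, because they do not cover long symbol extensions. Schemes that split a message among many different clusters, as in [9], belong to a different model and are not considered here.

In this work we show that these candidates give linear precoding no asymptotic gain. We prove an upper bound on the DoF that applies to every clustering and depends on how well it can be drawn in a graph without short cycles. The bound tends to $1/2$ in the following cases:

- $B$ is fixed and, for each fixed length, $o(K)$ BSs meet all shorter cycles of the clustering;
- the clusters are random and $B\log(2B)=o(\log K)$.

The precoders may depend on the SNR and on all channel coefficients, and may span any number of slots. Thus, for each fixed $B$, the question of [6] is answered for linear precoding and almost all clusterings.

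The main difficulty is that the precoding matrix can be arbitrarily ill conditioned. Classical decay estimates for sparse matrices [10] depend on the condition number, and the localization theorem of [11] is specific to electrical flows. We remove this dependence by a scaling argument in the tradition of Forster [12] and Gurvits [13]; see [14] for an earlier use of scaling to bound the ranks of block matrices.

Section II gives the model. Section III develops the localization inequality and the resulting rate bounds. Section IV applies them to several kinds of clusterings, and Section V concludes. The longer proofs are in the Appendix.

*Notations*: The symbols $\mathbf X^H$, $\mathbf X^+$, $|\mathbf X|$, $\mathrm{Tr}[\mathbf X]$ and $\mathrm{Rank}(\mathbf X)$ stand for the conjugate transpose, pseudoinverse, determinant, trace and rank. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}[\mathbf X^H\mathbf Y]$. All projectors are orthogonal, and all logarithms are natural. Graphs are finite and simple. The girth is the length of a shortest cycle, and is infinite for a forest. Vertices in different components are at infinite distance.

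## II. System Model and Problem Formulation

### A. Problem Description

There are $K\ge2$ BSs, indexed by $t$, and $K$ users, indexed by $i$. Each node has $M$ antennas. Precoding is performed jointly over $n$ time or frequency slots. Put $m:=Mn$ and $L:=Km$.

The channel $\mathbf H_{it}\in\mathbb C^{m\times m}$ from BS $t$ to user $i$ is block diagonal, with one $M\times M$ block per slot. Write $\mathbf H_i:=[\mathbf H_{i1},\dots,\mathbf H_{iK}]$ and $\mathbf H:=[\mathbf H_{it}]\in\mathbb C^{L\times L}$. All nodes know $\mathbf H$. "Almost every $\mathbf H$" refers to Lebesgue measure on its $nK^2M^2$ free entries. It therefore covers every fading law with a joint density, including laws with path loss.

A *clustering* assigns to user $i$ a set $\mathcal T_i$ of at most $B$ BSs. We call $(i,t)$ a *link* if $t\in\mathcal T_i$. The precoder $\mathbf V_i$ of user $i$ has $L$ rows and any number of columns. Its row block $\mathbf V_{ti}$ at BS $t$ must vanish unless $(i,t)$ is a link. The signal and interference covariances at user $i$ are
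$$
\mathbf S_i:=\mathbf H_i\mathbf V_i\mathbf V_i^H\mathbf H_i^H,\qquad
\mathbf Y_i:=\sum_{j\ne i}\mathbf H_i\mathbf V_j\mathbf V_j^H\mathbf H_i^H .
$$
With Gaussian inputs, unit noise power and interference treated as noise, the sum rate problem is
$$
\begin{aligned}
R^\star(P):=\max_{\mathbf V}\quad & R(\mathbf V):=\sum_{i}\big(\log|\mathbf I+\mathbf S_i+\mathbf Y_i|-\log|\mathbf I+\mathbf Y_i|\big)\\
\text{s.t.}\quad & \mathbf V_{ti}=\mathbf 0\ \ (t\notin\mathcal T_i),\qquad \sum_i\|\mathbf V_{ti}\|_F^2\le nP\ \ \forall t .
\end{aligned}\tag{1}
$$
The *linear DoF per antenna* of the clustering is
$$
d^\star:=\sup_{n\ge1}\ \operatorname*{ess\,sup}_{\mathbf H}\ \limsup_{P\to\infty}\frac{R^\star(P)}{L\log P}.\tag{2}
$$
Always $d^\star\le1$, with equality under full cooperation. If $i\in\mathcal T_i$ for every $i$, then $d^\star\ge1/2$. This follows by applying the alignment scheme of [4] to the $KM$ transmit–receive antenna pairs.

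### B. Layouts

Our bounds are stated through a drawing of the network, which is only a device for the analysis. A *layout* consists of a graph $\mathcal G$, a positive integer $g$ not exceeding its girth, and a placement of every BS and every user at a vertex of $\mathcal G$. Several nodes may share a vertex. Define
$$
\psi(u,v):=\min\{\mathrm{dist}(u,v)/g,\ 1\},
$$
and write $\psi(i,t)$ for its value at the vertices of user $i$ and BS $t$. Call the pair $(i,t)$ *near* if $\psi(i,t)<1$, and *far* otherwise. The layout is measured by
$$
\ell:=\frac1K\sum_{t}\min\Big\{1,\sum_{i:\,t\in\mathcal T_i}\psi(i,t)\Big\},\qquad
\nu:=\frac{\#\{\text{near pairs}\}}{K^2}.\tag{3}
$$
A small $\ell$ means that the links of most BSs are short compared with $g$. A small $\nu$ means that most user–BS pairs are far apart. We call a sequence of clusterings *tree-like* if it has layouts with $\ell\to0$ and $\nu\to0$ as $K\to\infty$. Examples are given in Section IV.

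## III. A Localization Approach

The argument has three steps. First, the projector onto the range of a matrix with short links has little energy between far vertices. Second, an alignment solution that fills more than half of the signal space makes such a projector correlate with the channel, whose energy lies mostly between far vertices. Third, a large sum rate yields an approximate alignment solution at some power level.

### A. Localization of Projectors

A *matrix flow* on $\mathcal G$ assigns matrices $\mathbf F_{vw}=-\mathbf F_{wv}$ of a common size to the pairs of adjacent vertices. Its *outflow* at $v$ is $\sum_{w}\mathbf F_{vw}$. In sums over edges $e$, each edge appears once, with an arbitrary orientation.

The following lemma turns a bound on ranks into a bound on norms, at the cost of a few dimensions.

**Lemma 1.** *Let $\mathcal G$ have girth at least $g$. Let $\{\mathbf E_v\}$ be projectors, indexed by the vertices, that sum to the identity, and let $\mathbf X_1,\mathbf X_2$ have orthonormal columns. Suppose that a matrix flow has outflow $\mathbf X_1^H\mathbf E_v\mathbf X_2$ at every $v$, and that $\sum_e\mathrm{Rank}(\mathbf F_e)\le r$. Then there are projectors $\mathbf P_1,\mathbf P_2$ such that*
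$$
\mathrm{Rank}(\mathbf I-\mathbf P_k)\le \frac{2r}{g}\quad(k=1,2),\qquad \sum_e\|\mathbf P_1\mathbf F_e\mathbf P_2\|_*\le r .
$$

The proof is in Appendix A. Every block matrix generates a flow of this kind, which leads to our main tool.

**Theorem 1.** *Let $\mathcal G$ have girth at least $g$. Let $\mathbf Z=[\mathbf Z_{uv}]$ be a complex matrix whose rows and columns are partitioned into blocks, possibly empty, indexed by the vertices. Assume that $\mathbf Z_{uv}=\mathbf 0$ when $u$ and $v$ lie in different components, and omit such pairs from the right side below. Then the projector $\boldsymbol\Theta$ onto the range of $\mathbf Z$ satisfies*
$$
\sum_{u,v}\min\{\mathrm{dist}(u,v),g\}\,\|\boldsymbol\Theta_{uv}\|_F^2\ \le\ 15\sum_{u,v}\mathrm{dist}(u,v)\,\mathrm{Rank}(\mathbf Z_{uv}).\tag{4}
$$

The proof is in Appendix B.

**Remark 1.** On a tree, an inequality of the form (4) follows by treating the cut at each edge separately. An expander of large girth has no sparse cuts, so that argument is unavailable there. Inequality (4) has the form "traffic times distance is at most total capacity." In this respect it resembles the bound that the conjecture of Li and Li [15] predicts for network codes. We do not use that conjecture. $\square$

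### B. Bounds on the Sum Rate and the DoF

Let $\mathbf U=\mathrm{diag}(\mathbf U_1,\dots,\mathbf U_K)$, where $\mathbf U_i\in\mathbb C^{m\times d_i}$ has orthonormal columns. Let $\mathbf V=[\mathbf V_1,\dots,\mathbf V_K]$, where $\mathbf V_i\in\mathbb C^{L\times d_i}$ respects the clustering. No power constraint is imposed. We say that $(\mathbf U,\mathbf V)$ is *$\xi$-aligned with $D=\sum_id_i$ streams* if
$$
\big\|K^{-1/2}\mathbf U^H\mathbf H\mathbf V-\mathbf I_D\big\|_F^2\le\xi L .\tag{5}
$$

Fix a layout and $\sigma\in(0,1]$. Let $\omega$ be the fraction of the singular values of $K^{-1/2}\mathbf H$ that are smaller than $\sigma$. Define the total and the near channel energies by
$$
\mu:=\frac{\|\mathbf H\|_F^2}{K^2m},\qquad \mu_0:=\frac1{K^2m}\sum_{(i,t)\text{ near}}\|\mathbf H_{it}\|_F^2 .
$$

**Lemma 2.** *Every $\xi$-aligned pair has $D\le\alpha L$, where*
$$
\alpha:=\frac{1+\omega}{2}+\frac{4\xi+3\mu_0+9\sqrt{\mu\ell}}{\sigma^2}.\tag{6}
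$$

The proof is in Appendix C. To pass from streams to rates, let $\gamma:=\frac1L\sum_i\mathrm{Tr}[\mathbf S_i]$ be the average received SNR of the desired signals. Even without interference, $R(\mathbf V)/L$ cannot exceed $\log(1+\gamma)$.

**Theorem 2.** *For every clustering, layout and channel, all $\sigma,\xi\in(0,1]$, and all precoders that respect the clustering,*
$$
\frac{R(\mathbf V)}{L}\le\alpha\log(1+\gamma)+1+\log(2+1/\xi),\tag{7}
$$
*where $\alpha$ is given by (6).*

The proof is in Appendix D. For the DoF, the dependence on the channel can be removed. The reason is that approximate alignment with vanishing error is governed by algebraic conditions, so it may be tested near one convenient channel. Genericity arguments of this type are used for exact alignment in [7], [8].

**Theorem 3.** *For every clustering and every layout,*
$$
d^\star\le\frac12+3\nu+9\sqrt{\ell}.\tag{8}
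$$
*In particular, $d^\star\to1/2$ along every tree-like sequence of clusterings in which $i\in\mathcal T_i$ for all $i$.*

The proof is in Appendix E.

**Remark 2.** The bound (8) does not depend on $M$, and it covers all lengths $n$ at once. Hence $n$ and $P$ may tend to infinity before $K$ does, as in [6]. We have not optimized the constants, and for expanding clusterings the bound is informative only in very large networks. $\square$

## IV. Customized Bounds for Different Clusterings

### A. Clusterings with Few Short Cycles

The *incidence graph* of a clustering is the bipartite graph on users and BSs whose edges are the links. Let $c_g$ be the least number of BSs that meet all of its cycles of length less than $g$.

**Corollary 1.** *For every clustering with $|\mathcal T_i|\le B$ and every integer $g\ge\max\{B,2\}$,*
$$
d^\star\le\frac12+9\sqrt{\frac{2B}{g}+\frac{c_g}{K}}+\frac{3g^g}{K}.\tag{9}
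$$
*Hence $\limsup_{K\to\infty} d^\star\le1/2$ if $B$ is fixed and $c_g=o(K)$ for each fixed $g$.*

*Proof.* Delete from the incidence graph all edges at the $c_g$ BSs above, and all edges at BSs of degree more than $g$. There are at most $BK/g$ BSs of the second kind. Use the remaining graph as the layout. Its girth is at least $g$, and each of its at most $BK$ links has $\psi=1/g$. Thus $\ell\le c_g/K+2B/g$. All its degrees are at most $g$, so $\nu\le g^g/K$. Now apply Theorem 3. For the last claim, let $K\to\infty$ and then $g\to\infty$. $\square$

Corollary 1 also gives a necessary condition for a gain. Suppose that $d^\star\ge1/2+\delta$ with $\delta>0$, and take $g=\lceil400B/\delta^2\rceil$. If $K$ is large in terms of $B$ and $\delta$, then (9) forces $c_g\ge\delta^2K/200$. So a constant fraction of the BSs must lie on cycles of bounded length.

### B. Random Clusterings

Let $\mathcal T_i$ consist of the home BS $i$ and $B-1$ further BSs. All of these are drawn independently and uniformly, with repetitions ignored. Here $B$ may grow with $K$.

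**Corollary 2.** *There is an absolute constant $c$ such that, with probability at least $1-3K^{-1/4}$,*
$$
\frac12\le d^\star\le\frac12+c\sqrt{\frac{B\log(2B)}{\log K}} .
$$

*Proof.* The lower bound was noted in Section II-A. Put $g=\lfloor\log K/(2\log(2B))\rfloor$. If $g=0$, the upper bound follows from $d^\star\le1$ for any $c\ge1$. So assume $g\ge1$.

Place user $k$ and BS $k$ at vertex $k$, and join distinct vertices $i,t$ whenever $(i,t)$ is a link. Any $k$ prescribed edges are all present with probability at most $(2B/K)^k$, because they must arise from $k$ different draws. Therefore the expected number of edges on cycles shorter than $g$ is at most
$$
\sum_{k<g}(2B)^k\le(2B)^g\le\sqrt K .
$$
Similarly, the expected number of ordered vertex pairs at distance less than $g$ is at most $K\sqrt K$.

Delete all edges on cycles shorter than $g$. Each deleted edge affects the links of at most two BSs. By Markov's inequality, with probability at least $1-3K^{-1/4}$ the resulting layout has
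$$
\ell\le B/g+K^{-1/4},\qquad \nu\le K^{-1/4}.
$$
Since $g\ge\log K/(4\log(2B))$, Theorem 3 gives the claim. $\square$

**Remark 3.** For $M=1$, the outer bound of [5] (see also [6, Lemma 1]) states that the users' DoF satisfy
$$
\sum_{i:\ \mathcal T_i\subseteq\mathcal A\ \text{or}\ i\in\mathcal B}\mathrm{DoF}_i\le\max\{|\mathcal A|,|\mathcal B|\}\tag{10}
$$
for all sets $\mathcal A$ of BSs and $\mathcal B$ of users. Fix $\delta\in(0,1/2)$ and a sufficiently large constant $B$. Appendix F shows that, with probability tending to one, the point $\mathrm{DoF}_i=1-\delta$ satisfies all the inequalities (10) for a random clustering. By Corollary 2, the bound (10) then exceeds the linear DoF by a factor that is arbitrarily close to two. $\square$

### C. Local Cooperation

Suppose that $\mathcal T_i\subseteq\{i-\rho,\dots,i+\rho\}$ with $1\le\rho=o(K)$, and let $B$ be arbitrary. Divide the indices into consecutive groups of size at most $s=\lceil\sqrt{\rho K}\rceil$, all but the last of size exactly $s$. Place each group at its own isolated vertex. Then $\ell\le2\rho/s$ and $\nu\le s/K$, so the sequence is tree-like. Theorem 3 therefore contains the linear case of the known result [6, Theorem 1]. More generally, links between nodes at the same vertex do not contribute to $\ell$. Cooperation inside a cell that occupies one vertex can thus be arbitrary.

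### D. Rayleigh Fading at Finite SNR

**Corollary 3.** *Fix $M$, a number $\epsilon\in(0,1)$ and a tree-like sequence of clusterings. Let $n$ depend on $K$ in any way, and let the free entries of $\mathbf H$ be i.i.d. $\mathcal{CN}(0,1/M)$. With probability tending to one as $K\to\infty$, all precoders that respect the clustering satisfy*
$$
\frac{R(\mathbf V)}{L}\le\Big(\frac12+\epsilon\Big)\log(1+\gamma)+4+3\log\frac1\epsilon .
$$

*Proof.* Take $\sigma=\epsilon$ and $\xi=\epsilon^3/16$ in Theorem 2. We have $\mathbb E\mu=1$ and $\mathbb E\mu_0=\nu$. Hence $\mu_0$ and $\mu\ell$ tend to zero in probability.

In each slot, the empirical distribution of the singular values of the normalized channel converges to the density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$ [17]. The fraction below $\epsilon$ therefore converges in mean to a number at most $2\epsilon/\pi$. Since $\omega$ is the average of these fractions over the slots, it converges to the same number, uniformly in $n$.

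It follows that $\alpha\le1/2+\epsilon$ with probability tending to one. Finally, $1+\log(2+16/\epsilon^3)\le4+3\log(1/\epsilon)$. $\square$

For comparison, when $M=1$, ergodic interference alignment attains $\frac12\mathbb E\log(1+2|h|^2P)$ per user with no cooperation at all, where $h\sim\mathcal{CN}(0,1)$ [16].

## V. Conclusion

In large fully connected networks, linear precoding over tree-like clusters retains asymptotically at most half of the DoF of full cooperation. This covers bounded clusters of growing girth, and random clusters of size $o(\log K/\log\log K)$. Good expansion alone therefore produces no gain, and bounded clusters can help linear precoding only if they form many short cycles.

We have not settled the problem of [6] in full. Lemma 1 uses the girth to control circulations, so general clusterings with many short cycles are outside its reach. Nonlinear codes are not covered either.

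## Appendix

### A. Proof of Lemma 1

Put $\Lambda=g/2$. Over square matrices with $\|\mathbf A_1\|\le1$ and $\|\mathbf A_2\|\le1$, minimize
$$
\sum_e\|\mathbf A_1\mathbf F_e\mathbf A_2\|_*-\frac\Lambda2\log|\mathbf A_1^H\mathbf A_1|-\frac\Lambda2\log|\mathbf A_2\mathbf A_2^H| .
$$
The feasible set is compact, and the objective tends to infinity as either matrix becomes singular. So an invertible minimizer exists. By polar decomposition and unitary invariance, we may take $\mathbf A_1$ and $\mathbf A_2$ positive definite. Let $\mathbf P_k$ be the projector onto $\ker(\mathbf I-\mathbf A_k)$.

Write $\bar{\mathbf F}_e:=\mathbf A_1\mathbf F_e\mathbf A_2=\mathbf L_e\boldsymbol\Sigma_e\mathbf R_e^H$ for the compact singular value decomposition, of rank $r_e=\mathrm{Rank}(\mathbf F_e)$. Define
$$
\mathbf C_1:=\sum_e\mathbf L_e\boldsymbol\Sigma_e\mathbf L_e^H,\qquad
\mathbf C_2:=\sum_e\mathbf R_e\boldsymbol\Sigma_e\mathbf R_e^H .
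$$
Both matrices have trace $T:=\sum_e\|\bar{\mathbf F}_e\|_*$.

**Step 1: optimality conditions.** Let $\mathbf S$ be Hermitian and let $\tau>0$ be small. The inequality $\|\mathbf X\mathbf Y\|_*\le\frac12(\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2)$, with $\mathbf Y=\boldsymbol\Sigma_e^{1/2}\mathbf R_e^H$, gives
$$
\sum_e\|(\mathbf I+\tau\mathbf S)^{1/2}\bar{\mathbf F}_e\|_*\le T+\frac\tau2\mathrm{Tr}[\mathbf S\mathbf C_1].
$$
Suppose that $(\mathbf I+\tau\mathbf S)^{1/2}\mathbf A_1$ is feasible for all small $\tau>0$. Then minimality implies $\tau\mathrm{Tr}[\mathbf S\mathbf C_1]\ge\Lambda\log|\mathbf I+\tau\mathbf S|$. Dividing by $\tau$ and letting $\tau\to0$ yields $\mathrm{Tr}[\mathbf S\mathbf C_1]\ge\Lambda\mathrm{Tr}[\mathbf S]$.

Two choices are admissible. One is $\mathbf S=-\mathbf z\mathbf z^H$ for any vector $\mathbf z$. The other is $\mathbf S=\mathbf I-\mathbf P_1$, because all eigenvalues of $\mathbf A_1$ on the range of $\mathbf I-\mathbf P_1$ are less than one. The same reasoning applies to $\mathbf A_2$. Hence
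$$
\mathbf C_k\preceq\Lambda\mathbf I,\qquad \Lambda\,\mathrm{Rank}(\mathbf I-\mathbf P_k)\le T,\qquad k=1,2.\tag{11}
$$

**Step 2: a bound for each edge.** Fix an edge $e$ and consider the real flow
$$
f(e'):=\mathrm{Re}\,\mathrm{Tr}[\mathbf L_e^H\bar{\mathbf F}_{e'}\mathbf R_e].
$$
It satisfies $f(e)=\|\bar{\mathbf F}_e\|_*$. By the Cauchy–Schwarz inequality and (11),
$$
\begin{aligned}
\sum_{e'}|f(e')|&\le\frac12\sum_{e'}\Big(\|\boldsymbol\Sigma_{e'}^{1/2}\mathbf L_{e'}^H\mathbf L_e\|_F^2+\|\boldsymbol\Sigma_{e'}^{1/2}\mathbf R_{e'}^H\mathbf R_e\|_F^2\Big)\\
&=\frac12\Big(\mathrm{Tr}[\mathbf L_e^H\mathbf C_1\mathbf L_e]+\mathrm{Tr}[\mathbf R_e^H\mathbf C_2\mathbf R_e]\Big)\le\Lambda r_e .
\end{aligned}\tag{12}
$$
The outflow of $f$ at $v$ is $b_v=\mathrm{Re}\,\langle\mathbf E_v\mathbf X_1\mathbf A_1\mathbf L_e,\ \mathbf E_v\mathbf X_2\mathbf A_2\mathbf R_e\rangle$. Therefore
$$
\sum_v|b_v|\le\|\mathbf X_1\mathbf A_1\mathbf L_e\|_F\,\|\mathbf X_2\mathbf A_2\mathbf R_e\|_F\le r_e .\tag{13}
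$$

Orient each edge so that $f\ge0$. By flow decomposition [18, Ch. 3], $f$ is a nonnegative combination of directed simple paths and directed simple cycles, where the paths run from vertices with $b_v>0$ to vertices with $b_v<0$. By (13), the paths have total weight at most $r_e/2$. Every cycle has at least $g$ edges, so by (12) the cycles have total weight at most $\Lambda r_e/g=r_e/2$. Each path or cycle uses $e$ at most once. Thus $\|\bar{\mathbf F}_e\|_*\le r_e$.

**Step 3: conclusion.** Summing over $e$ gives $T\le r$. The rank bounds now follow from (11). Moreover, $\mathbf P_1\mathbf F_e\mathbf P_2=\mathbf P_1\bar{\mathbf F}_e\mathbf P_2$, so $\sum_e\|\mathbf P_1\mathbf F_e\mathbf P_2\|_*\le T\le r$. $\square$

### B. Proof of Theorem 1

The claim is clear if $\boldsymbol\Theta$ is $\mathbf 0$ or $\mathbf I$. Otherwise, let the columns of $\mathbf X_1$ and $\mathbf X_2$ be orthonormal bases of the ranges of $\mathbf I-\boldsymbol\Theta$ and $\boldsymbol\Theta$. Let $\mathbf E_u$ and $\boldsymbol\Pi_u$ be the coordinate projectors onto row block $u$ and column block $u$. Put
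$$
r:=\sum_{u,v}\mathrm{dist}(u,v)\,\mathrm{Rank}(\mathbf Z_{uv}),\qquad s:=r/g .
$$

For each ordered pair $(u,v)$, define
$$
\mathbf N_{uv}:=\mathbf X_1^H\mathbf E_u\mathbf Z\boldsymbol\Pi_v\mathbf Z^+\mathbf X_2 ,
$$
whose rank is at most $\mathrm{Rank}(\mathbf Z_{uv})$. If $u\ne v$ and $\mathbf Z_{uv}\ne\mathbf 0$, send $\mathbf N_{uv}$ along a shortest path from $u$ to $v$. The sum of these path flows is a matrix flow $\mathbf F$ with $\sum_e\mathrm{Rank}(\mathbf F_e)\le r$. Since $\mathbf Z\mathbf Z^+\mathbf X_2=\mathbf X_2$ and $\mathbf X_1^H\mathbf Z=\mathbf 0$, its outflow at $u$ is
$$
\sum_v(\mathbf N_{uv}-\mathbf N_{vu})=\mathbf X_1^H\mathbf E_u\mathbf X_2 .
$$

Apply Lemma 1, and set $\mathbf Q_k:=\mathbf X_k\mathbf P_k\mathbf X_k^H$ for $k=1,2$. Then $\boldsymbol\Theta-\mathbf Q_2$ is a projector of rank at most $2s$, and $\mathbf Q_0:=\mathbf I-\mathbf Q_1-\mathbf Q_2$ is a projector of rank at most $4s$. The flow $\widehat{\mathbf F}_e:=\mathbf X_1\mathbf P_1\mathbf F_e\mathbf P_2\mathbf X_2^H$ has outflow $\mathbf Q_1\mathbf E_v\mathbf Q_2$ at $v$, and $\sum_e\|\widehat{\mathbf F}_e\|_*\le r$.

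Define the semi-inner product
$$
\langle\mathbf X,\mathbf Y\rangle_\psi:=\sum_{u,v}\psi(u,v)\langle\mathbf X_{uv},\mathbf Y_{uv}\rangle .
$$
Its seminorm satisfies $\|\mathbf X\|_\psi\le\|\mathbf X\|_F$ and $\|\mathbf I\|_\psi=0$. Summation by parts gives
$$
\langle\mathbf Q_2,\mathbf Q_1\rangle_\psi=\sum_{u,v}\psi(u,v)\,\mathrm{Tr}[\mathbf E_u\mathbf Q_1\mathbf E_v\mathbf Q_2]=\sum_{e=(v,w)}\mathrm{Tr}[\mathbf D_e\widehat{\mathbf F}_{vw}],
$$
where $\mathbf D_e:=\sum_u(\psi(u,v)-\psi(u,w))\mathbf E_u$. Since $v$ and $w$ are adjacent, $\|\mathbf D_e\|\le1/g$. Hence $|\langle\mathbf Q_2,\mathbf Q_1\rangle_\psi|\le s$.

Substituting $\mathbf Q_2=\mathbf I-\mathbf Q_1-\mathbf Q_0$ in the second argument, we obtain
$$
\|\mathbf Q_2\|_\psi^2=-\langle\mathbf Q_2,\mathbf Q_1\rangle_\psi-\langle\mathbf Q_2,\mathbf Q_0\rangle_\psi\le s+2\sqrt s\,\|\mathbf Q_2\|_\psi .
$$
Thus $\|\mathbf Q_2\|_\psi\le(1+\sqrt2)\sqrt s$. Adding $\|\boldsymbol\Theta-\mathbf Q_2\|_\psi\le\sqrt{2s}$ gives
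$$
\|\boldsymbol\Theta\|_\psi^2\le(1+2\sqrt2)^2s\le15s .
$$
Multiplying by $g$ yields (4). $\square$

### C. Proof of Lemma 2

Assume $D>0$. Put $\mathbf G:=K^{-1/2}\mathbf U^H\mathbf H$ and $\boldsymbol\Delta:=\mathbf G\mathbf V-\mathbf I_D$. Define
$$
\mathbf Z:=\begin{bmatrix}\mathbf V\\ \mathbf I_D\end{bmatrix},\qquad
\mathbf J_2:=(\mathbf I+\mathbf V^H\mathbf V)^{-1/2},\qquad \mathbf J_1:=\mathbf V\mathbf J_2 .
$$
The columns of $\mathbf Z\mathbf J_2$ form an orthonormal basis of the range of $\mathbf Z$. So the projector $\boldsymbol\Theta$ onto this range has lower left block $\mathbf J_2\mathbf J_1^H$. Assign the rows of $\mathbf V$ to the vertices of their BSs. Assign the rows of $\mathbf I_D$, and all columns, to the vertices of their users.

**Step 1: the far part of $\mathbf J_2\mathbf J_1^H$ is small.** Call BS $t$ *heavy* if $\sum_{i:\,t\in\mathcal T_i}\psi(i,t)\ge1$, and let $h$ be the number of heavy BSs. Let $\mathbf Z'$ be $\mathbf Z$ with the rows of the heavy BSs set to zero, and let $\boldsymbol\Theta'$ be the projector onto its range.

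Every remaining link has length $g\psi(i,t)$, and its block has rank at most $m$. By Theorem 1 and (3),
$$
\|\boldsymbol\Theta'\|_\psi^2\le15m(K\ell-h).
$$
The ranges of $\mathbf Z$ and $\mathbf Z'$ both have dimension $D$, and their intersection has dimension at least $D-mh$. Hence $\|\boldsymbol\Theta-\boldsymbol\Theta'\|_F^2\le2mh$. The triangle and Cauchy–Schwarz inequalities give $\|\boldsymbol\Theta\|_\psi^2\le17L\ell$. Since $\boldsymbol\Theta$ is Hermitian, the far blocks of $\mathbf J_2\mathbf J_1^H$ have total squared Frobenius norm at most $17L\ell/2\le9L\ell$.

**Step 2: $\mathbf J_2$ is small.** Put $y:=\|\mathbf J_2\|_F^2/L$. We have $\mathbf G\mathbf J_1=\mathbf J_2+\boldsymbol\Delta\mathbf J_2$ and $\|\boldsymbol\Delta\mathbf J_2\|_F^2\le\xi L$. Therefore
$$
|\langle\mathbf G,\mathbf J_2\mathbf J_1^H\rangle|=|\langle\mathbf G\mathbf J_1,\mathbf J_2\rangle|\ge L\big(y-\sqrt{\xi y}\big).
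$$
On the other hand, $\|\mathbf G\|_F^2\le\mu L$, the near blocks of $\mathbf G$ have total squared Frobenius norm at most $\mu_0L$, and $\|\mathbf J_2\mathbf J_1^H\|_F^2\le yL$. Splitting the inner product into near and far blocks, and using Step 1, gives
$$
|\langle\mathbf G,\mathbf J_2\mathbf J_1^H\rangle|\le L\big(\sqrt{\mu_0y}+3\sqrt{\mu\ell}\big).
$$
Since $\sqrt{\xi y}+\sqrt{\mu_0y}\le\xi+\mu_0+y/2$, we conclude that
$$
y\le2\xi+2\mu_0+6\sqrt{\mu\ell}.\tag{14}
$$

**Step 3: counting dimensions.** Consider the vectors $\mathbf z\in\mathbb C^D$ that satisfy both of the following conditions:

- $\mathbf H\mathbf J_1\mathbf z$ lies in the range of $\mathbf U$;
- $\mathbf J_1\mathbf z$ lies in the span of the right singular vectors of $K^{-1/2}\mathbf H$ with singular value at least $\sigma$.

These impose at most $L-D$ and $\omega L$ linear equations, respectively. So the solutions form a subspace of dimension at least $2D-L-\omega L$. On this subspace,
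$$
\|\mathbf G\mathbf J_1\mathbf z\|=K^{-1/2}\|\mathbf H\mathbf J_1\mathbf z\|\ge\sigma\|\mathbf J_1\mathbf z\|,
$$
and hence
$$
\|\mathbf z\|^2=\|\mathbf J_1\mathbf z\|^2+\|\mathbf J_2\mathbf z\|^2\le\sigma^{-2}\big(\|\mathbf G\mathbf J_1\mathbf z\|^2+\|\mathbf J_2\mathbf z\|^2\big).
$$
Sum over an orthonormal basis of the subspace, and use $\|\mathbf G\mathbf J_1\|_F^2\le2(y+\xi)L$. This gives
$$
2D/L-1-\omega\le\sigma^{-2}(3y+2\xi).
$$
Inserting (14) proves the lemma. $\square$

### D. Proof of Theorem 2

We prove (7) for any $\alpha\ge0$ such that every $\xi$-aligned pair has $D\le\alpha L$. By Lemma 2, this includes (6).

Let $N(\mathbf X,\lambda)$ be the number of eigenvalues of $\mathbf X$ that exceed $\lambda$, and put $\kappa:=1+1/\xi$. Fix $\lambda\ge1$. For each user $i$, intersect the spectral subspace of $\mathbf Y_i$ for eigenvalues at most $\lambda$ with that of $\mathbf S_i+\mathbf Y_i$ for eigenvalues above $\kappa\lambda$. Let $\mathbf U_i$ be an orthonormal basis of the intersection. Its dimension satisfies
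$$
d_i(\lambda)\ge N(\mathbf S_i+\mathbf Y_i,\kappa\lambda)-N(\mathbf Y_i,\lambda),\tag{15}
$$
and
$$
\mathbf U_i^H\mathbf Y_i\mathbf U_i\preceq\lambda\mathbf I,\qquad \mathbf U_i^H\mathbf S_i\mathbf U_i\succeq(\lambda/\xi)\mathbf I.\tag{16}
$$

By (16), the matrix $\mathbf U_i^H\mathbf H_i\mathbf V_i$ has a right inverse $\mathbf T_i$ with $\|\mathbf T_i\|^2\le\xi/\lambda$. The precoders $\mathbf V_i':=\sqrt K\,\mathbf V_i\mathbf T_i$ respect the clustering. The matrix $K^{-1/2}\mathbf U^H\mathbf H\mathbf V'$ has identity blocks on its diagonal. The other blocks in block row $i$ satisfy
$$
\sum_{j\ne i}\|\mathbf U_i^H\mathbf H_i\mathbf V_j\mathbf T_j\|_F^2\le\frac\xi\lambda\mathrm{Tr}[\mathbf U_i^H\mathbf Y_i\mathbf U_i]\le\xi\, d_i(\lambda).
$$
So $(\mathbf U,\mathbf V')$ is $\xi$-aligned, and $D(\lambda):=\sum_id_i(\lambda)\le\alpha L$. Taking traces in the second inequality of (16) also gives $D(\lambda)\le\gamma L/\lambda$. We use the first bound for $\lambda\le1+\gamma$ and the second for larger $\lambda$, which yields
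$$
\int_1^\infty D(\lambda)\frac{d\lambda}{\lambda}\le\alpha L\log(1+\gamma)+L .\tag{17}
$$

If $\mathbf X\succeq\mathbf 0$ has eigenvalues $x_k$ and $a>0$, then
$$
\int_1^\infty N(\mathbf X,a\lambda)\frac{d\lambda}\lambda=\sum_k\log\max\{1,x_k/a\}.
$$
Moreover, $\max\{1,x/\kappa\}\ge(1+x)/(1+\kappa)$ and $\max\{1,x\}\le1+x$ for $x\ge0$. By (15), the left side of (17) is therefore at least $R(\mathbf V)-L\log(1+\kappa)$. This proves (7). $\square$

### E. Proof of Theorem 3

We use three standard facts about complex algebraic sets [19, Ch. I]:

- polynomial images of constructible sets are constructible;
- the Euclidean closure of a constructible set is Zariski closed;
- a constructible subset of affine space either has measure zero or contains a nonempty Zariski open set, in which case it is dense in the Euclidean topology.

Fix $n$ and put $\alpha_0:=\frac12+3\nu+9\sqrt\ell$. Let $\mathbf d=(d_1,\dots,d_K)\in\{0,\dots,m\}^K$ have $D=\sum_id_i>\alpha_0L$. Consider the polynomial map
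$$
(\mathbf H,\mathbf W,\mathbf V)\longmapsto\big(\mathbf H,\ \mathbf W,\ K^{-1/2}\mathbf W\mathbf H\mathbf V-\mathbf I_D\big).
$$
Here $\mathbf H$ ranges over the $n$-slot channels, $\mathbf W$ is block diagonal with blocks of size $d_i\times m$, and $\mathbf V$ respects the clustering and has $d_i$ columns for user $i$. Let $\mathcal Z_{\mathbf d}$ be the closure of the image. Let $\mathcal X_{\mathbf d}$ be the set of channels $\mathbf H$ such that $(\mathbf H,\mathbf W,\mathbf 0)\in\mathcal Z_{\mathbf d}$ for some $\mathbf W$ of rank $D$. The set $\mathcal X_{\mathbf d}$ is constructible.

**Step 1: every channel that violates the bound lies in some $\mathcal X_{\mathbf d}$.** Suppose that the limit superior in (2) exceeds $\alpha_0$ at $\mathbf H$. For this fixed channel, $\gamma=O(P)$ uniformly over the feasible precoders. The statement proved in Appendix D then shows that, for every $\xi\in(0,1]$, some $\xi$-aligned pair has $D>\alpha_0L$. Let $\xi\to0$ along a sequence on which $\mathbf d$ is constant and $\mathbf U$ converges. The limit of $\mathbf U$ has orthonormal columns, so $\mathbf H\in\mathcal X_{\mathbf d}$.

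**Step 2: each $\mathcal X_{\mathbf d}$ has measure zero.** Take an invertible $\mathbf H\in\mathcal X_{\mathbf d}$. By definition, there are $\mathbf H^{(k)}\to\mathbf H$, $\mathbf W^{(k)}\to\mathbf W$ and $\mathbf V^{(k)}$ with
$$
\boldsymbol\Delta^{(k)}:=K^{-1/2}\mathbf W^{(k)}\mathbf H^{(k)}\mathbf V^{(k)}-\mathbf I_D\to\mathbf 0,
$$
where $\mathbf W$ has rank $D$. The block diagonal matrices $\mathbf T^{(k)}:=(\mathbf W^{(k)}\mathbf W^{(k)H})^{1/2}$ have an invertible limit. For large $k$, the receivers $\mathbf W^{(k)H}(\mathbf T^{(k)})^{-1}$ have orthonormal columns, and the precoders $\mathbf V^{(k)}\mathbf T^{(k)}$ respect the clustering. Their error matrix in (5) is $(\mathbf T^{(k)})^{-1}\boldsymbol\Delta^{(k)}\mathbf T^{(k)}$, which tends to zero.

Apply Lemma 2 to $\mathbf H^{(k)}$. Take $\sigma$ to be the smaller of one and the least singular value of $K^{-1/2}\mathbf H^{(k)}$, so that $\omega=0$. Letting $k\to\infty$ gives
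$$
\frac DL\le\frac12+\frac{3\mu_0+9\sqrt{\mu\ell}}{\sigma^2},\tag{18}
$$
where $\mu_0$, $\mu$ and $\sigma$ are now evaluated at $\mathbf H$.

Consider the channel $\mathbf H^\circ$ with blocks
$$
\mathbf H^\circ_{it}=\zeta^{it}\,\mathbf I_m,
$$
where $\zeta$ is a primitive $K$-th root of unity. It has the required slot structure, and $K^{-1/2}\mathbf H^\circ$ is unitary. At $\mathbf H^\circ$ we have $\sigma=\mu=1$ and $\mu_0=\nu$.

If $\mathcal X_{\mathbf d}$ had positive measure, it would be dense. We could then let $\mathbf H\to\mathbf H^\circ$ within $\mathcal X_{\mathbf d}$ in (18), and obtain $D\le\alpha_0L$. This contradicts the choice of $\mathbf d$.

There are finitely many $\mathbf d$ for each $n$, so (8) follows. The last assertion of the theorem follows from (8) and the lower bound in Section II-A. $\square$

### F. Proof of the Claim in Remark 3

Let $1\le a\le(1-\delta)K$, and put $x=a/K$ and $k=\lceil\delta a\rceil$. The probability that some set of $a$ BSs contains the clusters of at least $k$ users is at most
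$$
\binom Ka\binom Kk x^{(B-1)k}\le\Big[\Big(\frac ex\Big)^{1/\delta}\,\frac{e}{\delta x}\;x^{B-1}\Big]^k .
$$
Since $x\le1-\delta$, the bracket is at most $x$ once $B$ is large in terms of $\delta$. The probability is then at most $(a/K)^{\delta a}$. Each such term tends to zero and is bounded by $(1-\delta)^{\delta a}$. By dominated convergence, their sum over $a$ tends to zero.

Thus, with probability tending to one, every $\mathcal A$ with $|\mathcal A|\le(1-\delta)K$ contains the clusters of at most $\delta|\mathcal A|$ users. For such $\mathcal A$ and $\mathrm{DoF}_i=1-\delta$, the left side of (10) is at most
$$
(1-\delta)(\delta|\mathcal A|+|\mathcal B|)\le\max\{|\mathcal A|,|\mathcal B|\}.
$$
For larger $\mathcal A$, it is at most $(1-\delta)K\le|\mathcal A|$. $\square$
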